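# Measures Whose Slices Are Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian mixture models (GMMs) can be compared through their one-dimensional slices, as in the sliced mixture Wasserstein distances of Piening and Beinert. These distances make sense for every probability measure whose slices are finite GMMs. We ask what such measures are. For one component they are the Gaussians, but for two or more they form a much larger class than the GMMs. We prove that the number of components is automatically bounded and that the means and variances of all slices are encoded by one polynomial. In particular, the means are the roots of a hyperbolic polynomial. Conversely, every hyperbolic polynomial occurs. If its roots are bounded by $a$ on the unit sphere of $\mathbb R^d$, a common standard deviation $\frac2\pi a\sqrt d$ suffices, and the constant $\frac 2\pi$ is optimal. We also prove converses for unequal weights and variances. The new measures lie at positive sliced distance from the set of all GMMs, and two-dimensional projections always detect them. For equal weights and unit variances, one $\Delta$-separated slice forces all slices to be close to those of a GMM, at the sharp exponential rate $e^{-\Delta^2/16}$.

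## 1 Introduction

Gaussian mixtures are stable under linear maps, and many methods for learning and comparing them rely on this fact. Piening & Beinert (2025) use it to accelerate the mixture Wasserstein (MW) distance (Delon & Desolneux, 2020). Their sliced (SMW) and double-sliced (DSMW) distances project two mixtures onto a line and compare the weights, means, and standard deviations found there. The multivariate components never enter these definitions. It is only required that the slices are finite GMMs, which raises a question about the true domain of both distances:

*Which probability measures have a finite Gaussian mixture as every slice?*

A measure with Gaussian slices is Gaussian, so one may expect to find only GMMs. However, every slice of the probability density

$$f(v)=\frac{e^{-(r^2+1)/2}}{(2\pi)^{3/2}}\Big(\cosh r-\frac{\sinh r}{r}\Big),\qquad r=\|v\|,\quad v\in\mathbb R^3, \tag{1}$$

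equals $\frac12\mathcal N(-1,1)+\frac12\mathcal N(1,1)$; see Example 4.3. Since $f(0)=0$, this is not a GMM. We show that the example is the simplest case of a correspondence with hyperbolic polynomials.

### 1.1 Related Work

**Characterizations by Projections** By the Cramér–Wold theorem, a measure is determined by its slices. Fraiman et al. (2024) show that finitely many slices distinguish two GMMs with a given number of components, and Kalai et al. (2010) learn GMMs from slices. These results assume that the underlying measure is a GMM. Whether membership in a class can be read off the slices has been studied for other classes. The answer is negative for stable laws (Marcus, 1983) and for laws of type G (Maejima & Rosiński, 2002). For stable laws, a condition on two-dimensional projections repairs the failure (Giné & Hahn, 1983). We know of no corresponding result for finite GMMs. Our structure theorem is also related in spirit to Boman (2021), where a support condition on a Radon transform forces a convex body to be an ellipsoid.

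**Wigner Distributions** The closest construction is due to Schwonnek & Werner (2020). Given Hermitian matrices $A_1,\dots,A_d$ and a state, they study the distribution whose slices are the spectral measures of $\sum_j\xi_jA_j$. For a state of full rank, it is positive only if the matrices commute. They also consider Gaussian smoothings, and (1) is such a smoothing for the Pauli matrices. For position and momentum, positivity after smoothing is classical (Husimi, 1940). Theorem 4.1 gives a counterpart for all hyperbolic polynomials, whether or not they are determinants. For two matrices, Heinävaara (2023) obtains a positive measure from a different, multiplicative averaging of the eigenvalues.

### 1.2 Contribution

- We show that, if almost every slice is a finite GMM, then the number of components is bounded and their parameters are given by the factors of a single polynomial; see Theorem 3.1. No regularity in the direction is assumed.

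- Such a measure is a GMM if and only if its two-dimensional projections are GMMs, and if and only if it is a DSMW limit of GMMs; see Theorem 3.3.

- We prove converses to the structure theorem. The possible families of means are exactly the root families of hyperbolic polynomials. For a common variance and weights bounded below, we classify the measures up to the size of the covariance; see Theorem 4.1. For unequal positive variances, every admissible polynomial occurs after adding one component, which cannot always be omitted; see Theorem 4.5.

- For equal weights and variances, one well-separated slice makes the deviation from a GMM exponentially small, with constants independent of the dimension and of the number of components. The exponent is optimal; see Theorem 5.1.

### 1.3 Outline

Section 2 fixes the notation and states the tools. Section 3 derives the algebraic structure, and Section 4 constructs measures from it. Section 5 treats separated components. Section 6 lists what remains open.

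## 2 Preliminaries

### 2.1 Slicewise Gaussian Mixtures

Throughout, $d\ge2$, spheres carry the uniform probability measure, and $Z$ is a standard Gaussian vector in $\mathbb R^d$. We write $\mathcal N(m,s)$ for the Gaussian with mean $m$ and variance $s\ge0$. The set of mixtures of at most $K$ possibly degenerate Gaussians on $\mathbb R^d$ is $\mathrm{GMM}_d(K)$, and $\mathrm{GMM}_d(\infty)$ is the union over $K$.

The *slice* $\mu_\xi$ of $\mu\in\mathcal P(\mathbb R^d)$ at $\xi\in\mathbb R^d$ is the push-forward under $v\mapsto\xi\cdot v$. We define the *slicewise Gaussian mixtures* by

$$\begin{aligned}\mathrm{SGM}_d(K)&:=\{\mu\mid \mu_\theta\in\mathrm{GMM}_1(K)\text{ for all }\theta\in\mathbb S^{d-1}\},\\ \mathrm{SGM}_d(\infty)&:=\{\mu\mid \mu_\theta\in\mathrm{GMM}_1(\infty)\text{ for almost all }\theta\in\mathbb S^{d-1}\}.\end{aligned}$$

For $\mu_\theta=\sum_kw_k\,\mathcal N(m_k,s_k)$, put $\nu_\theta(\mu):=\sum_kw_k\,\delta_{(m_k,\sqrt{s_k})}$. Then $\mathrm{MW}(\mu_\theta,\tilde\mu_\theta)=\mathrm W_2(\nu_\theta(\mu),\nu_\theta(\tilde\mu))$. With the sliced Wasserstein distance $\mathrm{SW}_2$ on the plane, the distances of Piening & Beinert (2025) are

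$$\mathrm{SMW}^2(\mu,\tilde\mu)=\int\mathrm W_2^2(\nu_\theta(\mu),\nu_\theta(\tilde\mu))\,\mathrm d\theta,\qquad \mathrm{DSMW}^2(\mu,\tilde\mu)=\int\mathrm{SW}_2^2(\nu_\theta(\mu),\nu_\theta(\tilde\mu))\,\mathrm d\theta .$$

These formulas define metrics on $\mathrm{SGM}_d(\infty)$. Measurability of the integrands follows from Theorem 3.1, and definiteness from the Cramér–Wold theorem.

Each $\mu\in\mathrm{SGM}_d(\infty)$ has sub-Gaussian slices in $d$ independent directions. Hence its Laplace transform $L_\mu(\zeta):=\int e^{\zeta\cdot v}\,\mathrm d\mu(v)$ is entire on $\mathbb C^d$.

Conversely, let $L$ be entire and real on $\mathbb R^d$, and suppose that

$$|L(x+\mathrm iy)|\le Ce^{R\|x\|^2/2-c\|y\|^2},\qquad x,y\in\mathbb R^d, \tag{2}$$

for some $C,R,c>0$. By Cauchy's theorem,

$$f(v):=(2\pi)^{-d}\int_{\mathbb R^d}L(x+\mathrm iy)\,e^{-(x+\mathrm iy)\cdot v}\,\mathrm dy \tag{3}$$

does not depend on $x$. The choice $x=v/R$ gives $|f(v)|\le C'e^{-\|v\|^2/(2R)}$. The choice $x=0$ and Fourier inversion show that $f$ is real and continuous, with Laplace transform $L$. Thus, if each $t\mapsto L(t\theta)$ is the Laplace transform of a GMM, then these GMMs are the slices of $f\,\mathrm dv$. Only the sign of $f$ remains to be checked.

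### 2.2 Hyperbolic Polynomials

We call a real polynomial $p(z,\xi)$ on $\mathbb R\times\mathbb R^d$ *hyperbolic* of degree $K$ if it is homogeneous of degree $K$, satisfies $p(1,0)=1$, and has only real roots $m_1(\xi)\ge\dots\ge m_K(\xi)$ in $z$ for every $\xi\in\mathbb R^d$. Its *radius* is $a:=\max_k\max_{\|\theta\|=1}|m_k(\theta)|$. We use the solutions of the Lax conjecture and of the Bessis–Moussa–Villani conjecture.

**Theorem 2.1** (Helton & Vinnikov, 2007; Lewis et al., 2005)**.** *Let $p$ be hyperbolic of degree $K$ and $x,y\in\mathbb R^d$. There are real symmetric $K\times K$ matrices $A,B$ such that $p(z,tx+\tau y)=\det(zI-tA-\tau B)$ for all $z,t,\tau$.*

**Theorem 2.2** (Stahl, 2013)**.** *For Hermitian matrices $A,B$, there is a positive measure $\beta$ on $[\lambda_{\min}(B),\lambda_{\max}(B)]$ such that $\operatorname{tr}e^{A+\tau B}=\int e^{\tau r}\,\mathrm d\beta(r)$ for all $\tau\in\mathbb C$.*

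Stahl states the result for semidefinite $B$, and the form above follows by adding a multiple of the identity. Theorem 2.1 gives $m_1(x+y)\le m_1(x)+a\|y\|$. It also identifies the roots of $p(\cdot,x+\mathrm iy)$ with the eigenvalues of $A+\mathrm iB$. Testing with a unit eigenvector yields

$$p(z,x+\mathrm iy)=0\quad\Longrightarrow\quad \operatorname{Re}z\le m_1(x),\quad m_K(y)\le\operatorname{Im}z\le m_1(y). \tag{4}$$

## 3 Structure of Slicewise Mixtures

### 3.1 The Component Polynomial

To record means and variances together, we use an auxiliary variable $u$. A *component polynomial* of order $K$ is a polynomial

$$P(z,u,\xi)=\sum_{j+l\le K}c_{jl}(\xi)\,z^{K-j-l}u^l,$$

where $c_{jl}$ is a real homogeneous polynomial of degree $j+2l$, such that for every $\xi\in\mathbb R^d$

$$P(z,u,\xi)=\prod_{k=1}^K\big(z-m_k(\xi)-u\,s_k(\xi)\big)\quad\text{with}\quad m_k(\xi)\in\mathbb R,\ s_k(\xi)\ge0. \tag{5}$$

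The pairs $(m_k,s_k)$ are unique up to order, and $P(z,0,\xi)$ is hyperbolic. For a GMM, the $m_k$ are linear forms and the $s_k$ are quadratic forms. In general they are only algebraic functions of $\xi$.

**Theorem 3.1.** *For every $\mu\in\mathrm{SGM}_d(\infty)$, there are $K\in\mathbb N$ and a component polynomial $P_\mu$ of order $K$ whose pairs satisfy*

$$\mu_\xi=\sum_{k=1}^Kw_k(\xi)\,\mathcal N\big(m_k(\xi),s_k(\xi)\big)\qquad\text{for all }\xi\in\mathbb R^d \tag{6}$$

*with weights $w_k(\xi)\ge0$. In particular, $\mu\in\mathrm{SGM}_d(K)$. On an open set of full measure, the pairs are distinct, the weights are positive, and $w_k,m_k,s_k$ can be labelled as real-analytic algebraic functions.*

The proof continues the parameters to complex directions, where the next lemma excludes poles. Its first part is a classical fact of Borel type.

**Lemma 3.2.** *Consider meromorphic germs at $\epsilon=0$.*

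*(i) If $Q_1,\dots,Q_n$ are distinct polynomials without constant term and germs $g_j$ satisfy $\sum_jg_j(\epsilon)e^{Q_j(1/\epsilon)}=0$, then all $g_j$ vanish. In particular, the functions $t\mapsto e^{tm+t^2s/2}$, $(m,s)\in\mathbb C^2$, are linearly independent.*

*(ii) Let $w_k\not\equiv0$, $m_k$, $s_k$, $k\le K$, be germs with distinct pairs $(m_k,s_k)$. If $\sum_kw_ke^{tm_k+t^2s_k/2}$ has a removable singularity at $0$ for every $t\in\mathbb C$, then all $m_k$ and $s_k$ are holomorphic at $0$.*

*Proof.* (i) Take a shortest relation with non-zero $g_j$, so that $n\ge2$. Divide by the last term and differentiate. This gives a shorter relation with coefficients $h_j'+h_jR_j'$, where $h_j=g_j/g_n$ and $R_j(\epsilon)=(Q_j-Q_n)(1/\epsilon)$. These coefficients are non-zero, because $h_j'/h_j$ has at most a simple pole whereas $R_j'$ has a pole of order at least two. This is a contradiction.

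(ii) Group the indices according to the pair of principal parts of $(m_k,s_k)$, and suppose that a group $G$ has a non-zero pair. For all but finitely many $t$, the principal part of $tm_k+t^2s_k/2$ on $G$ is non-zero and differs from those of all other groups. For these $t$, part (i) gives $\sum_{k\in G}w_ke^{tm_k+t^2s_k/2}=0$ on a punctured disc that does not depend on $t$. Fix a point of this disc at which the weights are non-zero and the pairs are distinct. There we contradict the linear independence in (i). □

*Proof of Theorem 3.1.* **Step 1: Local parameters.** For fixed $K$, consider the real tuples $(\xi,w,m,s)$ with

$$L_\mu(t\xi)=\sum_{k=1}^Kw_k\,e^{tm_k+t^2s_k/2}\qquad\text{for all }t\in\mathbb C. \tag{7}$$

Comparing Taylor coefficients in $t$ turns (7) into countably many polynomial equations. By Hilbert's basis theorem, finitely many of them suffice. Add the conditions that $w_k>0$, that $s_k\ge0$, and that the pairs increase strictly in lexicographic order. By Lemma 3.2(i), each $\xi$ then admits at most one solution.

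By the Tarski–Seidenberg theorem, the set $E_K$ of all $\xi$ whose slice has exactly $K$ components is semialgebraic, and $w_k,m_k,s_k$ are semialgebraic functions on it. Such functions are analytic and algebraic on an open subset of $\mathbb R^d$ that has full measure in $E_K$ (Bochnak et al., 1998). The sets $E_K$ cover almost all of $\mathbb R^d$, so one of them has positive measure. Fix this $K$ and an open ball $U\subset E_K$, with centre $\xi_0$, on which the parameters are analytic. Define $P$ and $c_{jl}$ on $U$ by (5).

**Step 2: The coefficients are polynomials.** Fix $\eta\in\mathbb R^d$ and restrict the parameters to $\xi=\xi_0+\tau\eta$. They generate a finite extension of $\mathbb C(\tau)$. Hence they continue, together with $\tau$, to meromorphic functions on a compact connected Riemann surface. Identity (7) persists away from the poles.

At points where $\tau$ is finite, the left-hand side of (7) is holomorphic. By Lemma 3.2(ii), so are $m_k$ and $s_k$. At poles of $\tau$, we replace $t$ by $t/\tau$. The left-hand side becomes $L_\mu(t(\eta+\xi_0/\tau))$, and the lemma shows that $m_k/\tau$ and $s_k/\tau^2$ are holomorphic.

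Above all but finitely many values of $\tau$, the weights are finite and non-zero and the pairs are distinct. By (7) and linear independence, the set of pairs then depends only on $\tau$. The symmetric expression $c_{jl}$ is therefore a rational function of $\tau$. It has no finite pole and is $O(|\tau|^{j+2l})$, so it is a polynomial of degree at most $j+2l$.

Since $\eta$ is arbitrary, the Taylor series of $c_{jl}$ at $\xi_0$ terminates, and $c_{jl}$ is a polynomial on $U$. It is homogeneous of degree $j+2l$ because the pairs of $\mu_{t\xi}$ are $(tm_k,t^2s_k)$. This defines $P_\mu$ for all $\xi$.

**Step 3: All directions.** For almost all $\eta$ and almost all real $\tau$, the slice at $\xi_0+\tau\eta$ is a finite GMM. By linear independence, its parameters are the continued parameters of Step 2. Thus $E_K$ has full measure, and (5) and (6) hold almost everywhere.

Approximate an arbitrary $\xi$ by such points $\xi_n$. The pairs stay bounded because the roots of $P_\mu(\cdot,0,\xi_n)$ and $P_\mu(\cdot,1,\xi_n)$ do. Along a subsequence all parameters converge, and (5) and (6) pass to the limit. □

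### 3.2 Recognizing Gaussian Mixtures

Although Gaussian mixture slices do not force a measure to be a GMM, one more dimension does. Moreover, the other slicewise mixtures cannot be approximated by GMMs, however many components are used.

**Theorem 3.3.** *For $\mu\in\mathrm{SGM}_d(K)$, the following are equivalent:*

*(i) $\mu\in\mathrm{GMM}_d(K)$.*

*(ii) For all $(\xi,\eta)$ in a subset of $\mathbb R^{2d}$ of positive measure, the push-forward of $\mu$ under $v\mapsto(\xi\cdot v,\eta\cdot v)$ lies in $\mathrm{GMM}_2(\infty)$.*

*(iii) $\inf\{\mathrm{DSMW}(\mu,\tilde\mu)\mid\tilde\mu\in\mathrm{GMM}_d(\infty)\}=0$.*

*Proof.* Clearly, (i) implies (ii) and (iii).

Assume (ii). By Fubini's theorem, there is a point $\xi_0$ in the open set of Theorem 3.1 such that (ii) holds at $(\xi_0,\eta)$ for a set of $\eta$ of positive measure. Fix such an $\eta$. Each planar component contributes to $\mu_{\xi_0+\tau\eta}$ a constant weight, a mean affine in $\tau$, and a variance quadratic in $\tau$. Distinct planar components give distinct pairs for small $\tau\ne0$. Hence each analytic branch $(w_k,m_k,s_k)(\xi_0+\tau\eta)$ agrees with one of these triples along a sequence $\tau\to0$, and therefore identically.

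Consider the homogeneous Taylor terms at $\xi_0$ of degree at least $1$ for $w_k$, at least $2$ for $m_k$, and at least $3$ for $s_k$. They vanish on a set of $\eta$ of positive measure, and so they vanish identically. By the scaling of slices, $m_k(\xi)=b_k\cdot\xi$ and $s_k(\xi)=\xi^\top\Sigma_k\xi$ near $\xi_0$. The factorization (5) with these forms extends to all $\xi$, which shows $\Sigma_k\succeq0$. Finally, $L_\mu$ agrees with the Laplace transform of $\sum_kw_k\mathcal N(b_k,\Sigma_k)$ near $\xi_0$, and hence everywhere.

Assume (iii), and let $\mathrm{DSMW}(\mu^n,\mu)\to0$ for GMMs $\mu^n$ with mixing measures $\Lambda_n$ on the parameters $(b,\Sigma)$. The quantities

$$\mathrm{DSMW}^2(\mu^n,\delta_0)=\frac1{2d}\int\big(\|b\|^2+\operatorname{tr}\Sigma\big)\,\mathrm d\Lambda_n$$

are bounded, so the $\Lambda_n$ are tight. Convergence in $\mathrm{SW}_2$ implies weak convergence (Nadjahi et al., 2019). Along a subsequence, we thus have $\Lambda_n\rightharpoonup\Lambda$ and $\nu_\theta(\mu^n)\rightharpoonup\nu_\theta(\mu)$ for almost all $\theta$. For these $\theta$, the continuous map $(b,\Sigma)\mapsto(\theta\cdot b,(\theta^\top\Sigma\theta)^{1/2})$ pushes $\Lambda$ to $\nu_\theta(\mu)$.

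Any $K+1$ distinct points in the support of $\Lambda$ would have distinct images for almost all $\theta$, whereas $\nu_\theta(\mu)$ has at most $K$ support points. So $\Lambda$ defines an element of $\mathrm{GMM}_d(K)$ with the same slices as $\mu$ almost everywhere. The characteristic functions then agree, which gives (i). □

## 4 Construction of Slicewise Mixtures

### 4.1 Common Variance

Let $p$ be hyperbolic of degree $K$, and let $q(z,\xi)$ be a real homogeneous polynomial of degree $K-1$. We call $(p,q)$ an *interlacing pair* if, for every $\xi\in\mathbb R^d$,

$$\frac{q(z,\xi)}{p(z,\xi)}=\int\frac{\mathrm d\lambda_\xi(m)}{z-m}$$

for a probability measure $\lambda_\xi$ on the roots of $p(\cdot,\xi)$. Equivalently, $q$ is monic in $z$ and its roots interlace those of $p$ (see Kummer et al., 2015). The choice $q=\partial_zp/K$ gives the equal weights $\lambda_\xi=\frac1K\sum_k\delta_{m_k(\xi)}$. We look for probability measures with

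$$\mu_\xi=\lambda_\xi*\mathcal N(0,\xi^\top\Sigma\xi)\qquad\text{for all }\xi\in\mathbb R^d. \tag{8}$$

**Theorem 4.1.** *(i) Let $\mu\in\mathrm{SGM}_d(\infty)$, and suppose that in almost every slice all components have the same variance. Then (8) holds for an interlacing pair and a matrix $\Sigma\succeq0$.*

*(ii) Let $(p,q)$ be an interlacing pair of radius $a>0$ with $\lambda_\xi(\{m_1(\xi)\})\ge w_0>0$ for almost all $\xi$. A probability measure satisfying (8) exists whenever $\Sigma\succeq\sigma^2I$ with $\sigma=10a\sqrt d/w_0$.*

*(iii) For every hyperbolic $p$ of radius $a>0$ and equal weights, the same holds with*

$$\sigma=\frac2\pi\,a\sqrt d .$$

*No smaller constant than $\frac2\pi$ works in all dimensions. The resulting measure is a GMM if and only if $p$ is a product of linear forms.*

Hyperbolic polynomials of degree $K$ have non-empty interior in an affine space of dimension $\binom{d+K}K-1$ (Nuij, 1968). Products of linear forms depend on only $dK$ parameters. For $K\ge2$, GMMs are therefore the exception among the measures in (iii).

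For the proof, define the entire function

$$F(\zeta):=\frac1{2\pi\mathrm i}\oint e^z\,\frac{q(z,\zeta)}{p(z,\zeta)}\,\mathrm dz,$$

where the contour encloses all roots. By homogeneity, $F(t\xi)=\int e^{tm}\,\mathrm d\lambda_\xi(m)$ for real $\xi$.

**Lemma 4.2.** *For an interlacing pair of radius $a>0$ and $x,y\in\mathbb R^d$,*

$$|F(x+\mathrm iy)|\le(2+a\|y\|)\,e^{m_1(x)}\qquad\text{and}\qquad|F(x+\mathrm iy)-F(x)|\le10\,a\|y\|\,e^{m_1(x)}.$$

*Proof.* Consider the homogeneous polynomial $h(z,\xi,r):=p(z,\xi)-r\,q(z,\xi)$. For real $(\xi,r)$, we have $h=p\cdot\big(1-r\int(z-m)^{-1}\mathrm d\lambda_\xi\big)$. This does not vanish if $z$ is non-real, or if $z$ lies outside $[m_K(\xi)-|r|,\,m_1(\xi)+|r|]$. Thus $h$ is hyperbolic, with $(\xi,r)$ in place of $\xi$.

Apply (4) to $h$ with complex $r$, $|r|<1$. All roots of $h(\cdot,x+\mathrm iy,r)$ lie in the open half-strip

$$\operatorname{Re}z<m_1(x)+1,\qquad|\operatorname{Im}z|<a\|y\|+1 .$$

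On its boundary, $p\ne rq$ for all $|r|<1$, so $p\ne0$ and $|q/p|\le1$. Integrating along this boundary gives $|F(x+\mathrm iy)|\le\frac e\pi(2+a\|y\|)e^{m_1(x)}$, which proves the first bound.

Since $0<F(x)\le e^{m_1(x)}$, the second bound follows from the first if $a\|y\|\ge1$. If $0<a\|y\|<1$, put $g(\tau):=F\big(x+\tau y/(a\|y\|)\big)-F(x)$. On the unit disc, $|g|\le(3e+1)e^{m_1(x)}\le10e^{m_1(x)}$. Now apply the Schwarz lemma at $\tau=\mathrm ia\|y\|$. □

*Proof of Theorem 4.1.* (i) The common variance equals $-c_{01}(\xi)/K$, so it is a non-negative quadratic form $\xi^\top\Sigma\xi$. Put $p:=P_\mu(z,0,\xi)$. The polynomial identity $P_\mu(z,u,\xi)=p(z-u\,\xi^\top\Sigma\xi,\xi)$ holds almost everywhere, and hence everywhere. So (8) holds with $\lambda_\xi=\sum_kw_k\delta_{m_k}$.

The moments $M_n(\xi)$ of $\lambda_\xi$ are, up to the factor $n!$, the homogeneous Taylor terms of the entire function $L_\mu(\xi)e^{-\xi^\top\Sigma\xi/2}$. Thus $M_n$ is a homogeneous polynomial of degree $n$. Consequently,

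$$q:=p\sum_k\frac{w_k}{z-m_k}=p\sum_{n\ge0}M_nz^{-n-1}$$

is a polynomial in $z$ whose coefficients are polynomials in $\xi$, and it is homogeneous of degree $K-1$.

(ii) By convolution with a Gaussian, it suffices to treat $\Sigma=\sigma^2I$. By Lemma 4.2, $L(\zeta):=F(\zeta)e^{\sigma^2\zeta\cdot\zeta/2}$ satisfies (2). Choosing $x=v/\sigma^2$ in (3) gives

$$f(v)=(2\pi\sigma^2)^{-d/2}\,e^{-\|v\|^2/(2\sigma^2)}\;\mathbb E\operatorname{Re}F(x+\mathrm iZ/\sigma). \tag{9}$$

By assumption and continuity, $F(x)\ge w_0e^{m_1(x)}$ for all $x$. By the lemma, the expectation in (9) is at least $e^{m_1(x)}(w_0-10a\,\mathbb E\|Z\|/\sigma)\ge0$.

(iii) Theorems 2.1 and 2.2 give $F(x+\tau y)=\frac1K\operatorname{tr}e^{A+\tau B}=\int e^{\tau r}\mathrm d\beta(r)$, where $\beta\ge0$ has mass $F(x)$ and is supported in $[-a\|y\|,a\|y\|]$. Hence

$$\operatorname{Re}F(x+\mathrm iy)\ge F(x)\,\psi(a^2\|y\|^2),\qquad\psi(t):=\cos\big(\min\{\sqrt t,\pi\}\big).$$

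The function $\psi$ is convex, because $\psi'(t)=-\sin(\sqrt t)/(2\sqrt t)$ increases to $0$ on $(0,\pi^2]$. By Jensen's inequality, the expectation in (9) is at least $F(x)\,\psi(a^2d/\sigma^2)=0$.

For optimality, take $p=z^2-a^2\|\xi\|^2$ and $\sigma=ca\sqrt d$ with $\frac1\pi<c<\frac2\pi$. At $v=0$, the expectation in (9) is $\mathbb E\cos(\|Z\|/(c\sqrt d))$, which tends to $\cos(1/c)<0$ as $d\to\infty$. A measure satisfying (8) must have the continuous density $f$, so no probability measure does for large $d$. Smaller $c$ are excluded by convolution.

If $p=\prod_k(z-b_k\cdot\xi)$, the measure is $\frac1K\sum_k\mathcal N(b_k,\Sigma)$. Conversely, suppose that it is a GMM with distinct components of means $b_j$ and weights $w_j$. Comparing generic slices gives $p=\prod_j(z-b_j\cdot\xi)^{Kw_j}$ with integer exponents. □

**Example 4.3.** A radial density $f$ on $\mathbb R^3$ has the slice density $2\pi\int_{|t|}^\infty f(r)\,r\,\mathrm dr$. For (1), this equals $(2\pi)^{-1/2}e^{-(t^2+1)/2}\cosh t$, as claimed in the introduction. The polynomial is $p=z^2-\|\xi\|^2$.

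The SMW distance from this measure to $\mathrm{GMM}_3(\infty)$ is exactly $\frac12$. Indeed, transporting a component of mean $b$ costs, per unit mass, at least

$$\int_{\mathbb S^2}(|\theta\cdot b|-1)^2\,\mathrm d\theta=\tfrac13\|b\|^2-\|b\|+1\ge\tfrac14,$$

and $\frac12\mathcal N(b,I)+\frac12\mathcal N(-b,I)$ with $\|b\|=\frac32$ attains this value.

**Remark 4.4.** The lower bound on the weight in Theorem 4.1(ii) cannot simply be dropped. For $p=z^2-\|\xi\|^2$ and $q=z+\xi_1$, we have $F(\xi)=\cosh\|\xi\|+\xi_1\sinh\|\xi\|/\|\xi\|$. Then $F(-te_1)=e^{-t}$, whereas $|F(-te_1+\mathrm ie_2)|\sim e^t/(4t^2)$ as $t\to\infty$. For every $\Sigma$, this contradicts the inequality $|L_\mu(x+\mathrm iy)|\le L_\mu(x)$.

### 4.2 Unequal Variances

We now turn to arbitrary component polynomials. Here, smoothing alone does not always produce a positive measure.

**Theorem 4.5.** *Let $P$ be a component polynomial of order $K$ with $s_k(\theta)>0$ for all $k$ and all $\theta\in\mathbb S^{d-1}$.*

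*(i) There are $\epsilon\in(0,1)$, $R>0$, and a probability measure with*

$$\mu_\theta=\frac\epsilon K\sum_{k=1}^K\mathcal N\big(m_k(\theta),s_k(\theta)\big)+(1-\epsilon)\,\mathcal N(0,R)\qquad\text{for all }\theta.$$

*(ii) Suppose that, for every $\theta$, the largest $s_k(\theta)$ is attained by only one index. Then, for all large $\sigma$, there is a probability measure with $\mu_\theta=\frac1K\sum_k\mathcal N(m_k(\theta),s_k(\theta)+\sigma^2)$ for all $\theta$.*

*(iii) For $d\ge3$, there is such a $P$ of order two for which no $\sigma\ge0$ and no weights make $\sum_kw_k(\theta)\,\mathcal N(m_k(\theta),s_k(\theta)+\sigma^2)$ the slices of a probability measure. Thus neither the extra component in (i) nor the additional assumption in (ii) can be omitted.*

*Proof.* Let $z_k(\zeta)$ be the roots of $P(\cdot,\frac12,\zeta)$, and put $H(\zeta):=\frac1K\sum_ke^{z_k(\zeta)}$. This function is entire, and $H(t\theta)=\frac1K\sum_ke^{tm_k(\theta)+t^2s_k(\theta)/2}$. For $\rho>0$ and $\omega\in\mathbb C^d$, the numbers $\rho^2z_k(\omega/\rho)$ are the roots of the monic polynomial

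$$\sum_{j+l\le K}2^{-l}\rho^j\,c_{jl}(\omega)\,z^{K-j-l}. \tag{10}$$

These roots depend continuously on $(\rho,\omega)$, up to $\rho=0$. In particular, $|z_k(\zeta)|\le C(1+\|\zeta\|^2)$.

(i) At $\rho=0$ and $\omega=\mathrm i\theta$, the roots of (10) are $-s_k(\theta)/2<0$. By compactness, there are $c,\delta>0$ such that $\operatorname{Re}z_k(\zeta)\le-c\|\zeta\|^2$ whenever $\|\zeta\|\ge1/\delta$ and $\|\operatorname{Re}\zeta\|\le\delta\|\zeta\|$. Using the quadratic bound for all other $\zeta$, we see that $H$ satisfies (2) for some $R$. Its inverse transform $f$ is thus dominated by a multiple of the density of $\mathcal N(0,RI)$. For small $\epsilon$, the measure $\epsilon f\,\mathrm dv+(1-\epsilon)\mathcal N(0,RI)$ is positive and has the required slices.

(ii) At $\rho=0$ and $\omega=\theta$, the largest root of (10) is simple, with a gap that is uniform in $\theta$. Hence there are $c,\delta>0$ with the following property. For large real $x$, on the complex ball $\|\zeta-x\|\le2\delta\|x\|$, one root $z_1$ is holomorphic and $KH=e^{z_1}(1+O(e^{-c\|x\|^2}))$. On this ball, $\log H$ is holomorphic and $O(\|x\|^2)$, so Cauchy's estimates bound its Hessian on the ball of half the radius. For bounded $x$, we use $H(x)>0$ and compactness instead. After decreasing $\delta$, the Hessian of $\log H$ is bounded on $\|\zeta-x\|\le\delta(1+\|x\|)$, uniformly in $x\in\mathbb R^d$.

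Put

$$G(x,y):=\frac{H(x+\mathrm iy)}{H(x)}\,e^{-\mathrm iy\cdot\nabla\log H(x)}.$$

For $\|y\|\le\delta(1+\|x\|)$, Taylor's formula gives $G=e^{O(\|y\|^2)}$. For all other $y$, we have $\|y\|\geq\delta$, and the quadratic bound on the roots gives $|G|\le e^{O(\|y\|^2)}$. In both cases, $|G-1|\le e^{C\|y\|^2}-1$ for a constant $C$ independent of $x$.

For large $\sigma$, the function $H(\zeta)e^{\sigma^2\zeta\cdot\zeta/2}$ satisfies (2). Given $v$, evaluate (3) at a minimizer $x$ of the coercive function $\log H(x)+\sigma^2\|x\|^2/2-v\cdot x$. Then $v=\sigma^2x+\nabla\log H(x)$, and $f(v)$ is a positive multiple of

$$\mathbb E\operatorname{Re}G(x,Z/\sigma)\ge2-\mathbb E\,e^{C\|Z\|^2/\sigma^2}.$$

The right-hand side is positive for large $\sigma$.

(iii) By projection, it suffices to treat $d=3$. Write $\xi=(\xi',\xi_3)$ and take

$$P=(z-2u\|\xi\|^2)^2-4u^2\xi_3^2\|\xi'\|^2.$$

Suppose that $\mu$ exists. Its slices are centred and have the variances $\kappa\|\xi\|^2\pm2\xi_3\|\xi'\|$, where $\kappa=2+\sigma^2$, with some weights $w_\pm(\xi)$. Taking second moments shows that $(w_+-w_-)\,\xi_3\|\xi'\|$ is a quadratic form. It vanishes for $\xi_3=0$ and for $\xi'=0$, so it equals $\xi_3\,b\cdot\xi'$ for some $b\in\mathbb R^2$. For unit vectors $\eta\in\mathbb R^2$ and $n\in\mathbb N$, this gives

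$$\frac{L_\mu(t\eta/n,\,n)}{L_\mu(0,\,n)}=e^{\kappa t^2/(2n^2)}\big(\cosh t+b\cdot\eta\,\sinh t\big).$$

Let $Y_n$ have the law of $v'/n$ under the probability measure proportional to $e^{nv_3}\mathrm d\mu(v)$. The last display is the Laplace transform of $\eta\cdot Y_n$. Hence $|\eta\cdot Y_n|\to1$ in probability for every unit $\eta$. This cannot hold simultaneously for $e_1$, $e_2$, and $(e_1+e_2)/\sqrt2$. □

## 5 Separated Components

The constructions above use strongly overlapping components. In clustering, the components are often well separated. The following result shows that no amount of separation forces a slicewise mixture to be a GMM, but that separation in one direction makes the difference exponentially small in all directions.

**Theorem 5.1.** *Let $K\ge2$, and let $\mu\in\mathcal P(\mathbb R^d)$ have the slices $\mu_\theta=\frac1K\sum_{k=1}^K\mathcal N(m_k(\theta),1)$ with $|m_k(\theta)|\le a$. Suppose that, in one direction $\theta_0$, the means have mutual distances at least $\Delta\ge2$. Then some $\tilde\mu\in\mathrm{GMM}_d(K)$ satisfies*

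$$\mathrm{SMW}(\mu,\tilde\mu)\le\sup_\theta\mathrm{MW}(\mu_\theta,\tilde\mu_\theta)\le5a\Delta\,e^{-\Delta^2/16}.$$

*Conversely, for all $d\ge2$ and $\Delta\ge2$, there is such a measure with $K=2$ and $a=\Delta/2$ for which*

$$\sup_\theta\mathrm{MW}(\mu_\theta,\tilde\mu_\theta)\ge\tfrac15\,e^{-\Delta^2/16}\qquad\text{for all }\tilde\mu\in\mathrm{GMM}_d(2).$$

*Proof.* **Upper bound.** As in the proof of Theorem 4.1(i), the power sums of the $m_k(\xi)$ are homogeneous polynomials. So $p=\prod_k(z-m_k)$ is hyperbolic. Its roots $\alpha_k:=m_k(\theta_0)$ are simple, and we may define

$$b_k:=\nabla m_k(\theta_0),\qquad\tilde\mu:=\frac1K\sum_k\mathcal N(b_k,I).$$

Fix a unit vector $\eta\perp\theta_0$. Take $A,B$ from Theorem 2.1 for $(\theta_0,\eta)$, in a basis with $A=\operatorname{diag}(\alpha_k)$. Euler's identity gives $\alpha_k=b_k\cdot\theta_0$, and first-order perturbation gives $B_{kk}=b_k\cdot\eta$. For $\theta=\cos\phi\,\theta_0+\sin\phi\,\eta$, the means of $\mu_\theta$ are the eigenvalues of $\cos\phi\,A+\sin\phi\,B$, and those of $\tilde\mu_\theta$ are its diagonal entries. The Hoffman–Wielandt inequality yields

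$$\mathrm{MW}^2(\mu_\theta,\tilde\mu_\theta)\le D:=\frac1K\sum_{j\ne k}B_{jk}^2.$$

We bound $D$ using the positivity of $\mu$. Let $(X,Y)$ have the law of $(\theta_0\cdot v,\eta\cdot v)$ under $\mu$. Then $\mathbb E\,e^{tX+\tau Y}=\frac1Ke^{(t^2+\tau^2)/2}\operatorname{tr}e^{tA+\tau B}$, and Duhamel's formula gives

$$\partial_\tau^2\operatorname{tr}e^{tA+\tau B}\big|_{\tau=0}=\sum_{j,k}B_{jk}^2\int_0^1e^{t(r\alpha_j+(1-r)\alpha_k)}\,\mathrm dr .$$

Let $U_{jk}$ be the uniform distribution between $\alpha_j$ and $\alpha_k$. Inverting the Laplace transform in $t$, we obtain the identity of measures

$$\mathbb E[Y^2;X\in\cdot\,]=\mu_{\theta_0}+\frac1K\sum_{j,k}B_{jk}^2\;U_{jk}*\mathcal N(0,1). \tag{11}$$

Let $J$ be the set of points at distance at least $\Delta/2-1/\Delta$ from all $\alpha_k$. A gap of length $g\ge\Delta$ between neighbouring means meets $J$ in length $g-\Delta+2/\Delta\ge2g/\Delta^2$. For $j\ne k$, the density of $U_{jk}*\mathcal N(0,1)$ between $\alpha_j$ and $\alpha_k$ is at least $\mathbb P(0\le Z_1\le2)/|\alpha_j-\alpha_k|\ge0.47/|\alpha_j-\alpha_k|$. Hence (11) gives

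$$\mathbb E[Y^2;X\in J]\ge0.94\,D/\Delta^2 .$$

On the other hand, $\mathbb P(|Z_1|\ge t)\le e^{-t^2/2}$ implies

$$\mathbb P(X\in J)\le e^{1/2-\Delta^2/8},\qquad\mathbb P(|Y|>a+\Delta)\le e^{-\Delta^2/2}.$$

We also have $2\le\Delta\le2a$ and $(\mathbb EY^4)^{1/2}\le(a+3^{1/4})^2\le6a^2$. Splitting at $|Y|=a+\Delta$ and using the Cauchy–Schwarz inequality,

$$\mathbb E[Y^2;X\in J]\le9a^2e^{1/2-\Delta^2/8}+6a^2e^{-\Delta^2/4}\le21a^2e^{-\Delta^2/8}.$$

Therefore $D\le25a^2\Delta^2e^{-\Delta^2/8}$. Every direction lies in one of the planes considered, so the upper bound follows.

**Lower bound.** We construct $\mu$ for $d=2$. For larger $d$, we append independent standard Gaussian coordinates. Put $a=\Delta/2$, $\epsilon=\frac15e^{-a^2/4}$, and $p=z^2-a^2\xi_1^2-\epsilon^2\xi_2^2$. For $A=\operatorname{diag}(a,-a)$ and $B=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, iterating Duhamel's formula gives

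$$\cosh\sqrt{a^2t^2+\tau^2}=\tfrac12\operatorname{tr}e^{tA+\tau B}=\sum_{n\ge0}\tau^{2n}\int\cosh\big(at(r_0-r_1+\dots+r_{2n})\big)\,\mathrm dr .$$

The $n$th integral runs over the simplex $r_j\geq0$, $\sum_j r_j=1$, which has volume $1/(2n)!$. It is thus the Laplace transform of a positive measure $\beta_n$ on $[-a,a]$ of mass $1/(2n)!$, with $\beta_0=\frac12(\delta_a+\delta_{-a})$.

Let $\varphi$ be the standard Gaussian density and $\mathrm{He}_n$ the monic Hermite polynomials. The series

$$f(v)=\sum_{n\ge0}\epsilon^{2n}\,(\beta_n*\varphi)(v_1)\;\mathrm{He}_{2n}(v_2)\,\varphi(v_2)$$

converges in $L^1$, since $\|\mathrm{He}_{2n}\varphi\|_1\le\sqrt{(2n)!}$. Taking Fourier transforms term by term shows that its slices have equal weights, unit variances, and the roots of $p$ as means.

By Gershgorin's theorem for the Jacobi matrix, the zeros $\pm y_j$ of $\mathrm{He}_{2n}$ satisfy $y_j^2\le8n$. Hence $\mathrm{He}_{2n}(y)=\prod_{j\le n}(y^2-y_j^2)\ge-(8n)^n$. Moreover,

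$$(2n)!\,(\beta_n*\varphi)(v_1)\le e^{a^2/2}\varphi(|v_1|-a)\le2e^{a^2/2}(\beta_0*\varphi)(v_1).$$

Using $(2n)!\ge n^nn!$, and $e^t-1\le\frac32t$ for $t=8\epsilon^2\le0.32$, we conclude that

$$\frac{f(v)}{(\beta_0*\varphi)(v_1)\,\varphi(v_2)}\ge1-2e^{a^2/2}\big(e^{8\epsilon^2}-1\big)\ge1-\tfrac{24}{25}>0 .$$

So $\mu=f\,\mathrm dv$ is a probability measure, and its means in direction $e_1$ are $\pm\Delta/2$.

Given $\tilde\mu\in\mathrm{GMM}_d(2)$, choose a unit vector $\theta\in\operatorname{span}(e_1,e_2)$ orthogonal to the difference of its two means. Both components of $\tilde\mu_\theta$ then have the same mean, whereas $\mu_\theta$ has the means $\pm r$ with $r\ge\epsilon$. Hence $\mathrm{MW}(\mu_\theta,\tilde\mu_\theta)\ge\epsilon=\frac15e^{-\Delta^2/16}$. □

## 6 Conclusion

The natural domain of the SMW and DSMW distances is strictly larger than the set of Gaussian mixtures, which it contains as a closed subset. Its elements are governed by hyperbolic polynomials, and every such polynomial occurs. As a practical consequence, fitting a GMM to each slice separately cannot certify a multivariate GMM, even with exact fits in all directions. Two-dimensional projections can.

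Three points remain open. We have no exact criterion for interlacing pairs in which the weight of the largest root approaches zero. For unequal variances, we have described the possible means and variances, but not all admissible weights. Finally, Theorem 5.1 is proved only for equal weights and variances, and its exponent is shown to be optimal for the worst slice, not for the averaged distances.
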